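# Runtime Bounds Below the Rank for Unsupervised Least-Squares Classification

Claude

*Autonomous unpublished manuscript*

**Abstract**

Unsupervised regularized least-squares classification asks for the labeling of $n$ patterns that a kernel least-squares classifier fits best. For a kernel matrix of fixed rank $r\ge3$, the best known exact method enumerates the extreme points of a zonotope in $O(n^{r-1})$ time. We improve this bound in two ways. First, we replace the rank by a real parameter $\nu\le r$ that can remain bounded for matrices of full rank. For every fixed $\mu>2$, all instances with $\nu\le\mu$ can be solved exactly in $O(r(\kappa n)^{\mu})$ time, where $\kappa$ is the ratio of the average to the smallest length of the zonotope's generators. No assumption is made on the input dimension, the smoothness of the kernel, or the distribution of the data. Bounding only one of $\nu$ and $\kappa$ leaves the task NP-hard. Second, every instance of fixed rank $r\ge4$ can be solved in $O(n^{r-1}/\log^{\gamma}n)$ time for any $\gamma<(r-2)(r-3)/(4r-6)$. Both algorithms are deterministic and apply to convex quadratic maximization over sign vectors in general.

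**Keywords:** Maximum Margin Clustering, Binary Quadratic Optimization, Zonotopes

## 1. Introduction

Maximum margin clustering (Xu et al., 2005) treats the labels of a classification problem as optimization variables. Its square-loss version (Bach and Harchaoui, 2007; Zhang et al., 2007) is attractive because the classifier can be eliminated in closed form. What remains, however, is the maximization of a convex quadratic function over all sign vectors, which is NP-hard.

Gieseke et al. (2013) showed that an optimal labeling can be found in $O(n^{r-1})$ time if the kernel matrix has fixed rank $r\ge3$, and in $O(n^r)$ time if $r\le2$. They rely on the zonotope enumeration of Allemand et al. (2001); see also Ferrez et al. (2005). The same problem has been studied in signal processing (Karystinos and Liavas, 2010; Markopoulos et al., 2014) and as the longest vector sum problem (Shenmaier, 2020). Enumeration has been extended to indefinite forms (Hladík et al., 2019) and to larger alphabets (Stevens et al., 2026). Recently, the problem was shown to be W[1]-hard with respect to $r$ (Das et al., 2026; Dewasurendra and Jayawardhana, 2026). As Das et al. note, the best exact algorithms still essentially visit all extreme points, of which there can be $\Theta(n^{r-1})$.

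For matrices of large rank, these methods are applied to a spectral truncation, and exactness is lost (Gieseke et al., 2013; Stevens et al., 2026). The techniques for dense instances (Arora et al., 1999; Frieze and Kannan, 1999; Karpinski and Schudy, 2009) also yield approximate solutions only.

**Contribution:** We give two exact algorithms that avoid the enumeration. The exponent of the first is governed by a parameter $\nu\le r$ that measures how widely the directions of the generators are spread (Theorem 10). For generators of comparable lengths and fixed $r\ge4$, it is polynomially faster than enumeration whenever $\nu<r-1$. It also runs in polynomial time on broad classes of full-rank matrices (Corollaries 12 and 13). The second algorithm needs no assumption beyond those of Gieseke et al. and takes $o(n^{r-1})$ time for every fixed $r\ge4$ (Theorem 16). To our knowledge, this is the first worst-case improvement of the enumeration bound for these ranks.

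## 2. Mathematical Background

We first state the task and its parameters, and then collect the published results that we use.

### 2.1. Unsupervised Regularized Least-Squares Classification

Given a positive semidefinite kernel matrix $K\in\mathbb R^{n\times n}$ and $\lambda>0$, the task is

$$\underset{y\in\{-1,+1\}^n,\ \alpha\in\mathbb R^n}{\text{minimize}}\quad \|y-K\alpha\|^2+\lambda\,\alpha^\top K\alpha. \tag{1}$$

Usually $K$ is centered to discourage trivial labelings; our algorithms do not depend on this. Like Gieseke et al. (2013), we assume that an eigendecomposition $K=VDV^\top$ is given, with $V\in\mathbb R^{n\times r}$ and $r=\operatorname{rank}K$. We work on the real RAM with arithmetic, square roots and comparisons, and with integer words of $O(\log n)$ bits. Reals cannot be rounded to integers.

For fixed $y$, an optimal model is $\alpha=V(D+\lambda \mathbf I)^{-1}V^\top y$. It can be computed in $O(nr)$ time and has the value $n-y^\top Qy$, where

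$$Q=K(K+\lambda \mathbf I)^{-1}=C^\top C,\qquad C=(D+\lambda \mathbf I)^{-1/2}D^{1/2}V^\top .$$

The columns $c_1,\dots,c_n\in\mathbb R^r$ of $C$ are called *generators*. Task (1) is therefore the case $c_0=0$ of

$$\underset{y\in\{-1,+1\}^n}{\text{maximize}}\quad \Big\|c_0+\sum_{i=1}^n y_ic_i\Big\|^2. \tag{2}$$

We allow any offset $c_0\in\mathbb R^r$, which covers prescribed labels as well. Zero generators are irrelevant and are removed. For $i\ge1$, let

$$w_i=\|c_i\|,\qquad u_i=c_i/w_i,\qquad W=\sum_i w_i,\qquad w_{\min}=\min_i w_i .$$

Our two parameters are

$$\nu=\min\big\{\operatorname{tr}S:\ S\succeq0,\ u_i^\top Su_i\ge1\text{ for all }i\big\},\qquad \kappa=\frac{W}{n\,w_{\min}}. \tag{3}$$

Clearly $\nu\ge1$, and the choice $S=\mathbf I$ shows that $\nu\le r$. Since $\nu$ depends only on the Gram matrix of the generators, we also write $\nu(Q)$, and we use the same notation for other Gram matrices.

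### 2.2. Geometric and Probabilistic Tools

**Theorem 1 (Edelsbrunner et al., 1986; Allemand et al., 2001)** *For fixed $r\ge3$, the $O(k^{r-1})$ extreme points of a zonotope with $k$ generators in $\mathbb R^r$ can be listed deterministically in $O(k^{r-1})$ time.*

The enumeration walks through the cells of a hyperplane arrangement. If $k$ bits fit into a word, it provides the associated sign vectors within the same bound.

In what follows, $g$ is a standard Gaussian vector in $\mathbb R^r$, and information is measured in nats.

**Theorem 2 (Sudakov; see Ledoux and Talagrand, 1991)** *If the points of a finite set $A\subset\mathbb R^r$ have pairwise distances at least $\delta$, then $\mathbb E\max_{a\in A}\langle a,g\rangle\ge c\,\delta\sqrt{\ln|A|}$ for an absolute constant $c>0$.*

**Theorem 3 (Guo et al., 2005)** *Let $X$ be a finitely supported random vector independent of $g$, and let $Y_s=X+sg$ for $s>0$. Then*
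$$I(X;Y_s)=\int_s^\infty \mathbb E\big\|X-\mathbb E[X\mid Y_\tau]\big\|^2\,\frac{d\tau}{\tau^{3}}.$$

This is the I-MMSE formula with signal-to-noise ratio $\tau^{-2}$. The next two results are needed only in Section 3.3.

**Theorem 4 (Chazelle, 1993)** *For fixed $d\ge2$ there is a constant $\beta>1$ with the following property. Given $n$ hyperplanes in $\mathbb R^d$ and $1\le t\le n$, one can deterministically compute, in $O(nt^{d-1})$ time, subdivisions $\Xi_0=\{\mathbb R^d\},\Xi_1,\dots,\Xi_{\lceil\log_\beta t\rceil}$ into possibly unbounded simplices. Each cell is split into $O(1)$ cells of the next subdivision, and $\Xi_j$ has $O(\beta^{jd})$ cells. The interior of each cell of $\Xi_j$ meets at most $n/\beta^j$ hyperplanes, which are listed with the cell.*

**Theorem 5 (Kane et al., 2019, Corollary 1.9 of the arXiv version)** *Let $\mathcal H\subset\mathbb Z^N$ consist of vectors with entries of absolute value at most $2$. There is a decision tree of depth $O(N\log N\log|\mathcal H|)$ that, for every $x\in\mathbb R^N$, determines the signs of $\langle a,x\rangle$ for all $a\in\mathcal H$. Each query asks for the sign of $\langle a,x\rangle$ or of $\langle a-a',x\rangle$ with $a,a'\in\mathcal H$.*

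## 3. Unsupervised Least-Squares without Vertex Enumeration

Our first algorithm locates an optimum at successively finer scales. We show that, at every scale, near-optimal points have few undecided labels and occupy few distinct locations.

### 3.1. Near-Optimal Points

Consider the zonotope $P=\{c_0+\sum_i t_ic_i: t\in[-1,1]^n\}$ and let $R=\max_{q\in P}\|q\|$. By convexity, $R^2$ is the optimal value of (2). If $y$ is optimal, we call $p=c_0+\sum_iy_ic_i$ an *optimal point*. For $\rho\ge0$, put

$$P_\rho=\{q\in P:\ \|q\|^2\ge R^2-\rho^2\}.$$

With $\operatorname{sgn}0=1$, define

$$T(x)=c_0+\sum_i\operatorname{sgn}\langle c_i,x\rangle\,c_i,\qquad h(x)=\langle c_0,x\rangle+\sum_i|\langle c_i,x\rangle| .$$

Then $h(x)=\langle T(x),x\rangle=\max_{q\in P}\langle q,x\rangle$. The map $T$ is the relabeling step of well-known local search methods (Zhang et al., 2007; Kwak, 2008). Finally, for $q\in P$, let

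$$B_q(z)=h(q+z)-\langle q,q+z\rangle .$$

**Lemma 6** *Let $q\in P_\rho$, $z\in\mathbb R^r$ and $d=T(q+z)-q$. Then:*

*(a) $0\le B_q(z)\le(\rho^2+\|z\|^2)/2$.*

*(b) $\|d\|^2\le\rho^2+2\langle d,z\rangle-2B_q(z)$.*

*(c) $\|d\|\le\rho+2\|z\|$ and $\|T(q+z)\|^2\ge\|q\|^2-\|z\|^2$.*

*(d) If $y$ is optimal with optimal point $p$, then $y_i\langle u_i,p\rangle\ge w_i$ for all $i$. In particular, $T(p)=p$.*

**Proof** The lower bound in (a) holds because $q\in P$. The upper bound follows from $h(x)\le R\|x\|\le(R^2+\|x\|^2)/2$ with $x=q+z$.

Since $B_q(z)=\langle d,q+z\rangle$, we have

$$\|T(q+z)\|^2-\|q\|^2=\|d\|^2-2\langle d,z\rangle+2B_q(z).$$

The left-hand side is at most $\rho^2$, which gives (b). The right-hand side is at least $-\|z\|^2$, which gives the second part of (c). By (a) and (b), $\|d\|^2\le\rho^2+2\|d\|\|z\|$, and the first part of (c) follows.

For (d), expand the inequality $\|p-2y_ic_i\|^2\le\|p\|^2$. ∎

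Averaging (a) over $z=sg$ gives the bound $(\rho^2+rs^2)/2$. The key observation is that $r$ can be replaced by $\nu$, because a Gaussian average of $h$ depends only on the variances along the generators.

**Lemma 7** *Let $\rho>0$ and $q\in P_\rho$. For all $s\ge0$ and $t\ge\rho$,*

$$\mathbb E B_q(sg)\le\frac{\rho^2+\nu s^2}{2}\qquad\text{and}\qquad \sum_{i:\ |\langle u_i,q\rangle|\le t}w_i\le5\nu t .$$

**Proof** Let $S$ be optimal in (3), and let $\xi$ be a standard normal variable. For every real $m$, the function $\sigma\mapsto\mathbb E|m+\sigma\xi|$ is even and convex, and hence nondecreasing for $\sigma\ge0$. The variance of $\langle c_i,S^{1/2}g\rangle$ is at least $w_i^2$, which is the variance of $\langle c_i,g\rangle$. Comparing the summands of $h$ one by one and applying Lemma 6(a), we obtain

$$\mathbb EB_q(sg)\le\mathbb EB_q(sS^{1/2}g)\le\frac{\rho^2+s^2\operatorname{tr}S}{2}.$$

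For the second claim, $h(q)\ge\|q\|^2$ implies

$$\mathbb EB_q(2tg)\ge\sum_iw_i\Big(\mathbb E\big|\langle u_i,q\rangle+2t\xi\big|-|\langle u_i,q\rangle|\Big).$$

All summands are nonnegative. Since $\mathbb E|m+2t\xi|\ge\mathbb E|2t\xi|=2t\sqrt{2/\pi}\ge3t/2$, every index with $|\langle u_i,q\rangle|\le t$ contributes at least $w_it/2$. These $w_i$ therefore sum to at most $(\rho^2+4\nu t^2)/t\le5\nu t$. ∎

Next, we show that $P_\rho$ can be packed no more densely than a set of dimension $\nu$. The idea is to use $T$ as a denoiser. Estimation in Gaussian noise is a known route to packing bounds; see, e.g., Pathak and Zhivotovskiy (2026).

**Lemma 8** *There is an absolute constant $c_*\ge2$ such that the following holds. Let $0<\rho\le2W$, and let the points of $A\subseteq P_\rho$ have pairwise distances at least $\rho/2$. Then:*

*(a) For $k\ge1$, every ball of radius $k\rho$ contains at most $\exp(c_*\nu k^2)$ points of $A$.*

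*(b) $|A|\le(c_*W/\rho)^\nu$.*

**Proof** (a) Let $A'$ be the part of $A$ in the ball, and fix $q\in A'$. Every $a\in A'$ satisfies

$$2\langle a-q,q\rangle=\|a\|^2-\|q\|^2-\|a-q\|^2\ge-(1+4k^2)\rho^2 .$$

Moreover, $B_q(sg)\ge\langle a-q,q+sg\rangle$. Lemma 7 with $s=k\rho/\sqrt\nu$ now yields

$$s\,\mathbb E\max_{a\in A'}\langle a-q,g\rangle\le\frac{\rho^2+\nu s^2+(1+4k^2)\rho^2}{2}\le4k^2\rho^2 .$$

The expected maximum is thus at most $4k\rho\sqrt\nu$, and Theorem 2 gives $\ln|A'|=O(\nu k^2)$.

(b) Let $X$ be uniform on $A$, let $Y_s=X+sg$, and put

$$b(s)=\mathbb EB_X(sg),\qquad e(s)=\mathbb E\|T(Y_s)-X\|^2 .$$

The function $b$ is convex, and $0\le b(s)\le(\rho^2+\nu s^2)/2$. Since $h$ is Lipschitz with gradient $T$ almost everywhere, dominated convergence gives $b'(s)=\mathbb E\langle T(Y_s)-X,g\rangle$ for $s>0$. Taking expectations in Lemma 6(b), we get

$$e(s)\le\rho^2+2sb'(s)-2b(s). \tag{4}$$

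Let $s_0=\rho/\sqrt\nu$ and $s_1=2W/\sqrt\nu$. We bound both terms of

$$\ln|A|=I(X;Y_{s_0})+H(X\mid Y_{s_0}).$$

The conditional mean has a smaller mean square error than any other estimator. Its error is thus at most $e(s)$, and also at most $\mathbb E\|X-c_0\|^2\le W^2$. In Theorem 3, the range above $s_1$ therefore contributes at most $W^2/(2s_1^2)=\nu/8$. For the remaining range, (4) and integration by parts give

$$
\begin{aligned}
\int_{s_0}^{s_1}\frac{e(s)}{s^3}\,ds
&\le\Big[\frac{2b(s)}{s^2}\Big]_{s_0}^{s_1}+\int_{s_0}^{s_1}\frac{\rho^2+2b(s)}{s^3}\,ds\\
&\le2\nu+\int_{s_0}^{s_1}\Big(\frac{2\rho^2}{s^3}+\frac\nu s\Big)ds
\ \le\ 3\nu+\nu\ln\frac{2W}\rho .
\end{aligned}
$$

It remains to show that $H(X\mid Y_{s_0})=O(\nu)$. Convexity gives $sb'(s)\le b(2s)-b(s)$, so (4) implies $e(s_0)\le\rho^2+2b(2s_0)\le6\rho^2$. The positive integer

$$N=1+\big\lfloor\|T(Y_{s_0})-X\|/\rho\big\rfloor$$

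hence satisfies $\mathbb EN^2\le14$. Geometric distributions maximize the entropy for a given mean, so $H(N)\le1+\ln\mathbb EN=O(1)$. Given $Y_{s_0}$ and $N$, the point $X$ lies in a known ball of radius $N\rho$. By (a),

$$H(X\mid Y_{s_0})\le H(N)+O(\nu)\,\mathbb EN^2=O(\nu).\qquad∎$$

The last ingredient refines an approximate location of an optimal point. Its proof is an energy argument in the style of Frieze and Kannan (1999), applied to the undecided generators only.

**Lemma 9** *Let $\rho>0$ and $q\in P_\rho$, and let $U=\{i:|\langle u_i,q\rangle|\le\rho\}$ be given. In time $2^{O(\nu^4)}r(|U|+1)^2$, one can compute a set $G_q$ of $2^{O(\nu^4)}$ vectors of norm at most $3\rho$ with the following property. For every optimal point $p$ with $\|p-q\|\le\rho$, some $v\in G_q$ satisfies $\|T(q)+v-p\|\le\rho/8$.*

**Proof** For $i\notin U$, the signs of $\langle u_i,p\rangle$ and $\langle u_i,q\rangle$ agree. Since $p=T(p)$, we have

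$$p-T(q)=\sum_{i\in U}\delta_ic_i\qquad\text{with }|\delta_i|\le2 .$$

Lemma 6(c), applied to $p\in P_0$, shows that this vector has norm at most $2\rho$. If $U$ is empty, take $G_q=\{0\}$. Otherwise, let $\omega=\sum_{i\in U}w_i$ and $\varepsilon=\rho/(32\omega)$. By Lemma 7, $1/\varepsilon\le160\nu$.

We construct a subspace $F$, starting from $F=\{0\}$. Let $f_i$ denote the component of $u_i$ orthogonal to the current $F$. While some $j\in U$ satisfies

$$\sum_{i\in U}w_i\langle f_i,f_j\rangle^2>\omega\varepsilon^4,$$

we add $f_j/\|f_j\|$ to an orthonormal basis of $F$. Since $\|f_j\|\le1$, each step lowers $\sum_{i\in U}w_i\|f_i\|^2$ by more than $\omega\varepsilon^4$. This sum starts at $\omega$, so the final dimension is $k\le(160\nu)^4$. Each step takes $O(r|U|^2)$ time. At termination, the Cauchy–Schwarz inequality yields

$$\operatorname{dist}(p-T(q),F)^2\le4\sum_{j\in U}w_j\sum_{i\in U}w_i|\langle f_i,f_j\rangle|\le4\omega^2\varepsilon^2=(\rho/16)^2 .$$

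If $k=0$, take $G_q=\{0\}$. Otherwise, let $G_q$ consist of the points of norm at most $3\rho$ in the cubic lattice of $F$ with spacing $\rho/(8\sqrt k)$. One of them is within $\rho/16$ of the projection of $p-T(q)$ onto $F$. Their integer coordinate vectors have $\ell_1$-norm at most $24k$, so there are $2^{O(k)}$ of them, and they can be listed in $2^{O(k)}r$ time. ∎

### 3.2. Upper Runtime Bounds for Arbitrary Rank

We now combine these lemmas. To stay within the size bound of Lemma 8, each candidate works only on its undecided labels and is compared only with nearby candidates. Fixing clear-cut variables first is a theme of Karpinski and Schudy (2009), and neighbor lists across scales are used as in navigating nets (Krauthgamer and Lee, 2004).

**Theorem 10** *There is a deterministic algorithm that solves tasks (1) and (2) exactly for every rank $r$. For every fixed $\mu>2$, its runtime on instances with $\nu\le\mu$ is*

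$$O\big(r\,(\kappa n)^{\mu}\big).$$

*The hidden constant depends only on $\mu$ and is $2^{O(\mu^4)}$ for $\mu\ge3$. The algorithm does not need to know $\nu$ or $\mu$.*

**Proof** Fix an optimal point $p$. For $\rho=2W,W,W/2,\dots$, we compute a list $L_\rho$ such that

1. $L_\rho\subseteq P_\rho$,
2. the points of $L_\rho$ have pairwise distances at least $\rho/2$, and
3. some $q\in L_\rho$ satisfies $\|q-p\|\le\rho$.

Since $\|c_0-p\|\le W$, Lemma 6(c) for $p\in P_0$ shows that $L_{2W}=\{T(c_0)\}$ has these properties.

*Refinement.* The *children* of $q\in L_\rho$ are the points $T(T(q)+v)$ with $v\in G_q$. By property 3, Lemma 9 and Lemma 6(c), some child $q'$ satisfies

$$\|q'-p\|\le\rho/4\qquad\text{and}\qquad\|q'\|^2\ge R^2-\rho^2/64 .$$

Let $M$ be the largest squared norm of any child, so that $R^2-\rho^2/64\le M\le R^2$. Discard all children of squared norm below $M-\rho^2/64$. Then $q'$ survives. Every survivor has squared norm at least $R^2-\rho^2/32$ and thus lies in $P_{\rho/2}$.

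Let $L_{\rho/2}$ be a greedily chosen maximal set of survivors with pairwise distances at least $\rho/4$. It contains a point within $\rho/4$ of $q'$, and hence within $\rho/2$ of $p$. All three properties are preserved.

*Termination.* We stop at the first $\rho<w_{\min}$. By Lemma 6(d), the point $q$ of property 3 then satisfies $T(q)=p$. We therefore choose $q\in L_\rho$ with the largest $\|T(q)\|$ and return the labels $y_i=\operatorname{sgn}\langle c_i,q\rangle$, which are optimal.

*Implementation.* Let $q\in L_\rho$ and $v\in G_q$. Lemma 6(c) gives $\|T(q)-q\|\le\rho$, so $\|T(q)+v-q\|\le4\rho$. A second application shows that every child is within $9\rho$ of its parent. With each $q\in L_\rho$, we store

$$J_q=\{i:|\langle u_i,q\rangle|\le18\rho\},\qquad o_q=c_0+\sum_{i\notin J_q}\operatorname{sgn}\langle c_i,q\rangle\,c_i,$$

and its *neighbors*, which are the points of $L_\rho$ within distance $36\rho$, including $q$ itself. Lemma 7 gives $|J_q|\le90\nu\rho/w_{\min}$, and by Lemma 8(a) there are $2^{O(\nu)}$ neighbors.

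Within distance $18\rho$ of $q$, only signs with indices in $J_q$ can change. There, $T$ can be evaluated in $O(r(|J_q|+1))$ time. The set $U$ of Lemma 9 is contained in $J_q$. So is the set $J_{q'}=\{i:|\langle u_i,q'\rangle|\le9\rho\}$ of any child $q'$. Thus $J_{q'}$ and $o_{q'}$ are obtained by one scan of $J_q$.

If two children are within $18\rho$ of each other, their parents are within $36\rho$. The greedy selection and the new neighbor lists therefore require comparing a child only with the children of its parent's neighbors.

*Runtime.* Initialization and output take $O(nr)$ time. All scales satisfy $\rho\ge w_{\min}/2$, so each point of $L_\rho$ costs $2^{O(\mu^4)}r(\rho/w_{\min})^2$ time. By Lemma 8(b), the total is at most

$$2^{O(\mu^4)}\,r\sum_\rho\Big(\frac{W}{\rho}\Big)^{\mu}\Big(\frac{\rho}{w_{\min}}\Big)^2
=2^{O(\mu^4)}\,r\,(\kappa n)^\mu\sum_\rho\Big(\frac{w_{\min}}\rho\Big)^{\mu-2}.$$

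The last sum is geometric and at most $2^{\mu-2}/(1-2^{2-\mu})$. ∎

Since the offset is unrestricted, any $t$ chosen patterns can be excluded from the definition of $\nu$ and $\kappa$ by trying all their labels, at the cost of a factor $2^t$. The next lemma bounds the parameters in terms of the kernel matrix.

**Lemma 11** *Let $K$ be the Gram matrix of nonzero vectors $\varphi_1,\dots,\varphi_n$, and let $\theta=1+\|K\|_2/\lambda$. Then:*

*(a) If an orthogonal projection $\Pi$ of rank $k$ satisfies $\|\Pi\varphi_i\|^2\ge\delta\|\varphi_i\|^2$ for all $i$, then $\nu(K)\le k/\delta$.*

*(b) If $\sum_jK_{ij}^2\ge\delta K_{ii}\operatorname{tr}K$ for all $i$, then $\nu(K)\le1/\delta$.*

*(c) $\nu(Q)\le\theta\,\nu(K)$ and $\kappa^2\le\theta\max_iK_{ii}/\min_iK_{ii}$.*

**Proof** Take $S=\Pi/\delta$ for (a) and $S=\sum_j\varphi_j\varphi_j^\top/(\delta\operatorname{tr}K)$ for (b).

For (c), we may take the $\varphi_i$ to be the columns of $D^{1/2}V^\top$. Then $\varphi_i=Ec_i$ with $E=(D+\lambda\mathbf I)^{1/2}$. Hence $K_{ii}/(\theta\lambda)\le w_i^2\le K_{ii}/\lambda$, which bounds $\kappa$. If $S$ is feasible for $K$, then $S'=ESE/\lambda$ satisfies $c_i^\top S'c_i\ge K_{ii}/\lambda\ge w_i^2$ and $\operatorname{tr}S'\le\theta\operatorname{tr}S$. ∎

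Together with Theorem 10, this gives polynomial cases in which neither the rank nor the input dimension is restricted.

**Corollary 12** *Fix $k\in\mathbb N$ and $\delta,\varepsilon>0$. Suppose that $\lambda\ge\varepsilon\|K\|_2$ and that $\max_iK_{ii}/\min_iK_{ii}$ is polynomially bounded in $n$. Then task (1) can be solved exactly in polynomial time in each of the following cases:*

*(a) The $k$ leading principal components contribute at least a fraction $\delta$ of every diagonal entry of $K$.*

*(b) Every row satisfies $\sum_jK_{ij}^2\ge\delta K_{ii}\operatorname{tr}K$.*

For example, suppose that $\lambda\ge\|K\|_2$, that the diagonal entries agree up to a constant factor, and that two components explain 80% of each of them. Then $\nu\le5$, and the runtime is $O(rn^5)$ instead of $O(n^{r-1})$. The remaining 20% may be arbitrary, and they are taken into account exactly.

In the next statement, $\lambda\ge\lambda_0n$ corresponds to a regularization weight of at least $\lambda_0$ for the *mean* square loss.

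**Corollary 13** *Fix a continuous kernel $\mathsf k$ with $\mathsf k(x,x)=1$ on a compact metric space, and fix $\lambda_0,v_0>0$. Task (1) can be solved exactly in polynomial time for all $\lambda\ge\lambda_0n$ and all samples whose centered kernel matrix satisfies $\operatorname{tr}K\ge v_0n$.*

**Proof** Let $\Phi$ be the feature map, $\bar\Phi$ its sample mean, and $\varphi_i=\Phi(x_i)-\bar\Phi$. From $\operatorname{tr}K/n=1-\|\bar\Phi\|^2$ we get $\|K\|_2\le n$ and $2\ge\|\varphi_i\|\ge1-\|\bar\Phi\|\ge v_0/2$.

The image of $\Phi$ is compact, so it is covered by a constant number $k$ of sets of diameter at most $v_0/4$. Choose one pattern from each set that contains one. The chosen vectors $\varphi_j$ span a subspace within distance $\|\varphi_i\|/2$ of each $\varphi_i$. Lemma 11 gives $\nu(Q)\le(4k/3)(1+1/\lambda_0)$ and $\kappa=O(1)$. ∎

Unless P = NP, neither parameter can be removed from Theorem 10.

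**Proposition 14** *Task (1) is NP-hard for centered rational kernel matrices and $\lambda=1$, both when $\kappa=1$ and when $\nu\le5$.*

**Proof** It suffices to treat (2) with $c_0=0$ and a rational Gram matrix. Indeed, appending the negatives of all generators centers the Gram matrix, preserves $\nu$ and $\kappa$, and multiplies the optimal value by four. After scaling this matrix to a matrix $Q$ of trace below one, we take $K=Q(\mathbf I-Q)^{-1}$.

Let $A$ be the adjacency matrix of a graph on $m$ vertices. Minimizing $\sigma^\top A\sigma$ over $\sigma\in\{-1,+1\}^m$ is the maximum cut problem. The Gram matrix $m\mathbf I-A$ has constant diagonal, which settles the case $\kappa=1$.

For the other case, let $a_j=4^j$. Take vectors $t_1,\dots,t_m$ with the diagonally dominant Gram matrix $\operatorname{diag}(a_j^2)-A/m^2$, and a unit vector $e$ orthogonal to all of them. The generators are the $2m$ vectors $2t_j\pm a_je$. The choice $S=5ee^\top$ shows that $\nu\le5$.

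Pair $j$ contributes either $4\sigma_jt_j$ with $\sigma_j=\pm1$, or $\pm2a_je$. Let $J$ be the set of pairs of the second kind, and put $\sigma_j=0$ for $j\in J$. With $\Lambda=16\sum_ja_j^2$, the objective equals

$$\Lambda-16\sum_{j\in J}a_j^2+4\Big(\sum_{j\in J}\pm a_j\Big)^2-\frac{16}{m^2}\,\sigma^\top A\sigma .$$

If $J$ is empty, this is at least $\Lambda-16$. If $J$ has largest element $j$, it is at most $\Lambda-(16-64/9)a_j^2+16<\Lambda-16$. So $J$ is empty at the optimum, and the optimal value determines the size of a maximum cut. ∎

### 3.3. Upper Runtime Bounds for Fixed Rank

We now drop all conditions on $\nu$ and $\kappa$. The plan is to cut the instance into many tiny ones and to solve these with stored decision trees. This strategy goes back to Fredman (1976); for geometric uses, see Chan (2020) and Chan and Zheng (2024). The difficulty here is that a tiny instance must be solved without constructing its own arrangement.

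**Lemma 15** *Fix $r\ge4$ and $a>4-6/r$, and suppose that $m$ bits fit into a word. Any $N$ instances of (2), each with at most $m$ generators in $\mathbb R^r$, can be solved deterministically in total time $O(Nm^a)+2^{o(m^a)}$.*

**Proof** Let $a_0=4-6/r$. Split the generators of an instance into $\ell=O(m^{1-3/r})$ groups of size at most $\lceil m^{3/r}\rceil$. By Theorem 1, the extreme points and sign vectors of all group zonotopes can be listed in time $O(\ell\,m^{3(r-1)/r})=O(m^{a_0})$.

Every extreme point of a Minkowski sum is a sum of extreme points. The product $\mathcal Y$ of the lists of sign vectors therefore contains an optimal solution. Moreover, $\log|\mathcal Y|=O(\ell\log m)$.

The lists of sign vectors are determined by the number of generators and the outcomes of the $O(m^{a_0})$ comparisons of reals made so far. We call these data the *type* of the instance. There are $2^{O(m^{a_0})}$ types, and a trie locates the current one in $O(m^{a_0})$ time.

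Let $\Gamma$ be the Gram matrix of the offset and the generators, and write $\hat y=(1,y)$. The objective is the linear function $\langle\hat y\hat y^\top,\Gamma\rangle$ of $\Gamma$. We apply Theorem 5, in dimension $O(m^2)$, to

$$\mathcal H=\{\hat y\hat y^\top-\hat z\hat z^\top:\ y,z\in\mathcal Y\}.$$

This gives a tree of depth $\Delta=O(m^2\ell\log^2m)$ that identifies an optimal $y\in\mathcal Y$ and depends only on the type.

Every query is a signed sum of at most four objective values. Each value is computed in $O(\ell)$ time by adding the offset and one stored extreme point per group, so $\Gamma$ is never formed. Traversing the tree thus takes $O(\Delta\ell)=O(m^{a_0}\log^2m)$ time.

When a type occurs for the first time, we find a tree of minimum depth by exhaustive recursive search with an increasing depth limit. There are at most $2|\mathcal Y|^4$ possible queries, each with three answers. The search hence visits

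$$2^{O(\Delta\ell\log m)}=2^{O(m^{a_0}\log^3m)}$$

sequences of queries and answers. A sequence may end in a leaf if some $y$ is best in $\mathcal Y$ for all real matrices consistent with the answers. This can be tested with $|\mathcal Y|^2$ linear programs of size polynomial in $m$. Summed over all types, the construction takes $2^{o(m^a)}$ time. ∎

**Theorem 16** *Fix $r\ge4$ and*
$$\gamma<\frac{(r-2)(r-3)}{4r-6}.$$
*For every kernel matrix of rank $r$ with given eigendecomposition and every $\lambda>0$, task (1) can be solved deterministically in $O(n^{r-1}/\log^\gamma n)$ time.*

**Proof** Since $(r-1)/(4-6/r)-1=(r-2)(r-3)/(4r-6)$, we can choose $a>4-6/r$ with $(r-1)/a-1\ge\gamma$. Choose an integer $m=\Theta((\log n)^{1/a})$, and let $d=r-1$. Parallel generators can be oriented consistently and merged in $O(n\log n)$ time without changing the zonotope.

Apply Theorem 4 to the hyperplanes $\{x\in\mathbb R^d:\langle c_i,(x,1)\rangle=0\}$, so that each of the $O((n/m)^d)$ final cells is crossed by at most $m$ of them. A generator for which this set is empty has a constant sign and crosses no cell.

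For each cell, define an offset as the sum of $\operatorname{sgn}\langle c_i,(x,1)\rangle\,c_i$ over all non-crossing generators, where $x$ is any interior point. The offset of a cell is obtained from that of its parent by scanning the parent's list. All offsets together take time

$$\sum_jO(\beta^{jd}\,n/\beta^j)=O\big(n(n/m)^{d-1}\big).$$

Each final cell thus defines an instance of (2) with at most $m$ generators. Every solution of such an instance extends to a labeling of all patterns with the same value.

Conversely, let $y$ be optimal. By Lemma 6(d), the open cone $\{z\in\mathbb R^r:y_i\langle c_i,z\rangle>0\text{ for all }i\}$ is nonempty. Since $c_0=0$, the labeling $-y$ is optimal too, so we may assume that the cone meets $\{z_r=1\}$. The intersection is open in this hyperplane and therefore meets the interior of some final cell. The labels fixed in that cell agree with $y$.

Hence the best solution over all cells is optimal, and its full labeling is recovered in $O(n)$ time. By Lemma 15, the total runtime is

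$$O\big((n/m)^{d}m^a\big)+n^{o(1)}=O\big(n^{r-1}/(\log n)^{(r-1)/a-1}\big).\qquad∎$$

### 3.4. Algorithmic Framework

Algorithm 1 summarizes the method of Theorem 10. Steps 4 to 6 use the index sets and neighbor lists described in its proof.

**Algorithm 1** Multiscale Unsupervised Least-Squares Classification

**Input:** An eigendecomposition $K=VDV^\top$ and $\lambda>0$.
**Output:** An optimal solution $(y,\alpha)$ of task (1).

1. Compute the generators $c_i$ and the numbers $W$ and $w_{\min}$.
2. Set $\rho\leftarrow2W$ and $L\leftarrow\{T(0)\}$.
3. While $\rho\ge w_{\min}$, repeat Steps 4 to 6.
4. For all $q\in L$ and $v\in G_q$, form the child $T(T(q)+v)$.
5. Keep the children whose squared norm is within $\rho^2/64$ of the largest one.
6. Let $L$ be a maximal set of kept children with pairwise distances at least $\rho/4$, and halve $\rho$.
7. Choose $q\in L$ with the largest $\|T(q)\|$, and set $y_i=\operatorname{sgn}\langle c_i,q\rangle$.
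8. Return $y$ and $\alpha=V(D+\lambda\mathbf I)^{-1}V^\top y$.

The output is optimal for every input; the parameters affect only the runtime. For fixed $r\ge4$, one can interleave Algorithm 1 with the algorithm of Theorem 16. For fixed $\mu>2$ with $\mu\ge\nu$, this takes time

$$O\Big(\min\big\{(\kappa n)^\mu,\ n^{r-1}/\log^\gamma n\big\}\Big).$$

## 4. Conclusions

Exact unsupervised least-squares classification does not require a kernel matrix of small rank. It is solvable in polynomial time whenever $\nu$ is bounded and $\kappa$ is polynomially bounded. For generators of comparable lengths and $\nu>2$, the runtime is $O(rn^\nu)$. In addition, every instance of fixed rank $r\ge4$ can be solved in asymptotically less time than it takes to list the extreme points of a generic zonotope.

The results are theoretical, since the hidden constants are large. For unrestricted instances of fixed rank, the gain is polylogarithmic, and we do not improve the worst case for $r\le3$. It remains open whether rank three admits an $o(n^2)$ algorithm on the real RAM, and whether the factor $2^{O(\mu^4)}$ in Theorem 10 can be reduced to $2^{O(\mu)}$.
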